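# Probes versus additive reports in loss-based multicast tree construction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A multicast tree can be inferred by collecting the loss transcript of every receiver, or by collecting statistics that compare a few transcripts at a time, as Datta's top-down algorithms do. If $\epsilon$ is the smallest loss rate of an edge, those algorithms use about $\epsilon^{-2}$ probes, while the accompanying lower bound for the topology is about $\epsilon^{-1}$. We determine the cost of closing this gap for interactive protocols with *additive reports*. Such a report is a sum over the probes, in any finite abelian group, of terms that depend on one set of at most $r$ receivers.

We work with a class of binary trees defined by simple conditions on the loss rates, with $n$ receivers and $3\lceil\log_2(1/\epsilon)\rceil\le n\le 2^{1/(64\epsilon)}$. For fixed $r$ and small constant failure probability, every protocol for this class needs about $n/\epsilon$ bits of reports or about $\epsilon^{-2}$ probes. Here "about" hides powers of $\log(n/\epsilon)$. For $r\ge2$ the bound is tight: about $\epsilon^{-1}$ probes suffice with about $n/\epsilon$ bits, and about $n$ bits suffice with about $\epsilon^{-2}$ probes. There is no intermediate tradeoff.

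## 1 Introduction

Receivers that share part of a multicast tree tend to lose the same packets. The tree can therefore be inferred by sending $T$ probes and comparing the receivers' *transcripts*, which record the probes that arrived. Both the probes and the subsequent reports load the network, so one would like to keep both small.

Datta [3] addressed both costs. His top-down algorithm TD uses only statistics of pairs of receivers, and its distributed version avoids gathering all $nT$ bits at the source. He gave a lower bound of $\Omega(\epsilon^{-1}\ln(n/\delta))$ probes for finding the topology with failure probability $\delta$. The upper bound proved for TD is $O(\epsilon^{-2}\ln(n/\delta))$.

Consider trees on which the smaller number of probes is enough. Can a better algorithm of the same kind attain it? Such an algorithm might compare triples of receivers, keep separate counts for different periods, use checksums, or choose each statistic after seeing the earlier ones. We show that in the worst case all these devices together save only logarithmic factors, unless the reports are nearly as long as the transcripts that would have sufficed.

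### 1.1 Previous work

Bottom-up inference by merging transcripts is due to Ratnasamy and McCanne [12] and was analyzed by Duffield et al. [4]. Our first algorithm is a variant of theirs. Ni and Tatikonda [9] use only pair statistics. Our second algorithm combines these with known ways of building a tree from few comparisons [5, 11].

The information lost by keeping only pair counts has been studied in phylogenetics. Roch showed that these counts are not a sufficient statistic, but that they can still give logarithmic sample complexity [13, 14]. He also showed that treating their sampling errors as adversarial can greatly understate their power. Statistical query lower bounds [6] allow adversarial errors, so they do not apply to our exact reports. Recent work treats certain exact statistics that are fixed in advance: low-degree symmetric polynomials and subgraph counts [8], and marginal tables released in batches [2].

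Communication lower bounds such as [1, 7] assume that each message depends on the data of one party. We borrow the direct-sum and Hellinger arguments of Bar-Yossef et al. [1]. They rely on a product formula that fails when messages depend on overlapping sets of transcripts. For set disjointness on $N$ coordinates with overlapping views, the best randomized bound we know of has order $\sqrt N$ [15]. For the narrower class of additive messages, we restore the product formula and obtain a bound linear in the analogous parameter $1/\epsilon$.

### 1.2 Our contributions

**A lower bound for a single edge:** Suppose that an edge of loss $\epsilon$ serves $k$ receivers, whose reception probabilities and last-edge loss rates are bounded below by a constant. If $\epsilon k^{O(r)}\le1$, detecting the edge by additive reports takes $\epsilon^{-1}k^{-O(r)}$ bits about these receivers or $\epsilon^{-2}k^{-O(r)}$ probes (Theorem 1). The rest of the tree is arbitrary.

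**The tradeoff between probes and reports:** For the class of Section 2 and fixed $r\ge2$, Theorems 2–4 determine the whole tradeoff up to logarithmic factors. The lower bound keeps its exponents even for $r=o(\log(1/\epsilon)/\log\log(1/\epsilon))$.

**A threshold for centralized algorithms:** We give a family on which the full matrix of pair counts needs about $\epsilon^{-2}$ probes when the number of receivers is slightly below $1/\epsilon$. It needs only about $\epsilon^{-1}$ probes when that number is slightly above $1/\epsilon$ (Theorem 6).

The main tool is Theorem 7 in Appendix A. It bounds the ability of an additive protocol to distinguish two sufficiently noisy distributions with equal low-order moments. The bound does not depend on the number of samples.

## 2 Our model and problem description

**The network model.** The source is the root of a tree whose leaves are the $n$ receivers. The edge above a node $v$ drops each probe with probability $\ell_v$, independently across edges and probes. We write $X_{ti}=1$ if probe $t$ reaches receiver $i$, and $X_{ti}=0$ otherwise. A *clade* is the set of receivers below a node, and we identify it with that node. A set of receivers is *silent* on a probe if none of them gets it.

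**The reporting model.** After $T$ probes, a coordinator asks finitely many queries. A query of *order* $r$ names a set $R$ of at most $r$ receivers, a finite abelian group $G$, and functions $f_1,\dots,f_T:\{0,1\}^R\to G$. The report is
$$\sum_{t=1}^T f_t\big((X_{ti})_{i\in R}\big),$$
and it costs $\log_2|G|$ bits. Queries may depend on earlier reports and on random coins. Computation is free, and so is bringing the $r$ transcripts together. The *cost* of a protocol is the largest total cost of a run.

The number of probes received by all of $R$ is such a report, with $G=\mathbb Z_{T+1}$. We call it a *count*. Weighted counts, counts over chosen sets of probes, and linear checksums are also allowed. A whole transcript is a report of order 1 with $G=\mathbb Z_2^T$. The decisions of both versions of TD depend only on counts of order at most 2.

**The trees.** Let $\mathcal B(n,\epsilon)$ be the class of trees in which every non-leaf node has two children and:

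1. every edge has loss rate at least $\epsilon$;
2. every receiver gets a probe with probability at least $15/16$;
3. $\ell_v\ge32\,\ell_a\ell_b$ whenever $v$ is not the root and has children $a,b$.

Condition 3 says that losses on an edge are not swamped by simultaneous losses on the two edges below it. A protocol must output the topology with probability at least $1-\delta$ on every tree in the class. The loss rates are not given to it.

## 3 Topology inference of multicast trees

### 3.1 An algorithm with few probes

Algorithm BU collects all transcripts and proceeds as follows.

1. Start with the $n$ singleton sets.
2. For current sets $A,B$ and receivers $i,j\notin A\cup B$, possibly equal, consider the probes that reach both $i$ and $j$. Count those on which both $A$ and $B$ are silent, only $A$ is silent, and only $B$ is silent. Divide by $T$ to obtain $\hat p_{00},\hat p_{01},\hat p_{10}$. The pair $A,B$ *passes* if, for all such $i,j$,
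$$\hat p_{00}\ge\epsilon/4+4\hat p_{01}\hat p_{10}.\tag{1}$$
3. Merge a pair that passes. Repeat from step 2 until one set remains.

### 3.2 An algorithm with short reports

As in [3], let
$$\alpha(i,j)=\frac{\Pr(X_{ti}=1)\Pr(X_{tj}=1)}{\Pr(X_{ti}=X_{tj}=1)}.$$
This is the probability that a probe reaches the lowest common ancestor of $i$ and $j$.

A *triple question* asks which pair among three leaves has the lowest common ancestor farthest from the root. A rooted binary tree can be reconstructed from $O(n\log n)$ adaptively chosen, correctly answered triple questions [5]; see also [11]. Algorithm PC runs this procedure. For each question it requests six counts, estimates the three $\alpha$ values, and returns the pair with the smallest estimate.

## 4 Analytical Results

We write TV for total variation distance and KL for relative entropy in nats. The letter $C$ denotes a sufficiently large absolute constant.

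### 4.1 Lower bounds for a single edge

Let $u$ be a node in a tree of arbitrary degrees, and let $K$ be the set of receivers in one or more branches leaving $u$. Two trees *differ only on $K$* if one is obtained from the other by replacing these branches with other branches on the same receivers. Let $\mu_0,\mu_1$ be their laws of the outcome on $K$, given that the probe reaches $u$. For example, contracting an internal edge of loss $\epsilon$ gives such a pair, with $\mathrm{TV}(\mu_0,\mu_1)\le\epsilon$.

**Theorem 1** *Let $\mathcal T_0,\mathcal T_1$ differ only on a set $K$ of $k$ receivers, with $\mathrm{TV}(\mu_0,\mu_1)\le\epsilon$. Suppose that in both trees each receiver in $K$ has reception probability at least $q$ and last-edge loss rate at least $q$. Put*
$$\Lambda=2(4k/q^2)^r,\qquad M=\frac1{32\,\epsilon\Lambda^8},$$
*and assume $M\ge1$. Consider a protocol of order $r$ that spends at most $M$ bits on queries naming a receiver in $K$. If it accepts with probability at least $3/4$ on $\mathcal T_1$ and at most $\delta\le1/8$ on $\mathcal T_0$, then*
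$$T\ge\frac{\ln(1/\delta)}{4\epsilon^2\Lambda^2}.$$

**Proof:** We first check that $\mu_0$ and $\mu_1$ are $q^{-2}$-soft, in the sense of Appendix A. Fix $S\subseteq K$. Let $E$ be the event that a probe at $u$ reaches the parents of all receivers in $S$. Its probability is a product over the edges of a union of $|S|$ paths, so it is at least $q^{|S|}$. The last edges of $S$ are independent of $E$ and the outcomes on $K\setminus S$. They produce each pattern with probability at least $q^{|S|}$. This proves softness, with $\nu$ the law on $K\setminus S$ given $E$.

Put $\lambda=2/q^2$, so that $\Lambda$ agrees with (2) below. Since $M\ge1$, we have $\epsilon\Lambda^2\le1/2$. Lemma 9 gives a distribution $\mu'\ge\mu_0/2$ with the same moments of order at most $r$ as $\mu_1$, such that
$$\mathrm{KL}(\mu'\|\mu_0)\le\epsilon^2\Lambda^2,\qquad \mathrm{TV}(\mu',\mu_1)\le\epsilon\Lambda .$$
Both $\mu'$ and $\mu_1$ are $\lambda$-soft.

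Under $\mathcal T_i$, a probe has outcome $(\sigma X,W)$. Here $\sigma$ indicates that the probe reaches $u$, $W$ is the outcome outside $K$, and $X\sim\mu_i$ is independent of $(\sigma,W)$. The law of $(\sigma,W)$ is the same in both trees. Define a third experiment by drawing $X$ from $\mu'$ instead.

Fix the coins and all the pairs $(\sigma_t,W_t)$. Queries that avoid $K$ now have fixed answers, and the others form an additive decision tree of cost at most $M$. By Theorem 7, replacing $\mu_1$ with $\mu'$ changes the acceptance probability by at most $4\Lambda^7M\cdot\epsilon\Lambda=1/8$. After averaging, the protocol accepts the third experiment with probability at least $5/8$.

Compare this experiment with $\mathcal T_0$. The data processing inequality gives
$$T\epsilon^2\Lambda^2\ge\tfrac58\ln(1/\delta)-\ln2\ge\tfrac14\ln(1/\delta).\qquad\blacksquare$$

### 4.2 Lower bounds for general trees

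For the rest of Section 4, let $\epsilon\le2^{-12}$, $\delta\le1/16$ and $k=3\lceil\log_2(1/\epsilon)\rceil$.

**Theorem 2** *Let $k\le n\le2^{1/(64\epsilon)}$ and $r\ge1$. Every protocol of order $r$ for $\mathcal B(n,\epsilon)$ uses at least $7/(8\epsilon)$ probes and at least $n$ bits. Moreover, it uses*
$$\text{at least }\ \frac{n}{\epsilon\,(Ck)^{9r}}\ \text{ bits}\qquad\text{or}\qquad\text{at least }\ \frac1{\epsilon^2(Ck)^{2r}}\ \text{ probes.}$$

An upper limit on $n$ is unavoidable: conditions 1 and 2 force the depth to be at most $1/(15\epsilon)$.

**Proof:** As in [3], we use many disjoint copies of a hard subtree. A *block* consists of three binary subtrees $A_1,A_2,A_3$ with $k/3$ receivers each, joined as $((A_1,A_2),A_3)$. Take $N=\lfloor n/k\rfloor\ge n/(2k)$ blocks, and put any remaining receivers in one more binary subtree. Join these subtrees by a balanced binary tree. Give each edge with $j$ receivers below it the loss rate
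$$\ell(j)=\max(\epsilon,2^{-j-5}).$$
Call the result $\mathcal T_0$. Define $\mathcal T_i$ in the same way, with block $i$ joined as $((A_1,A_3),A_2)$.

These trees belong to $\mathcal B(n,\epsilon)$. Condition 1 is immediate. The depth is at most $\log_2n+k\le1/(32\epsilon)$, and clade sizes decrease strictly along a path. So the loss rates on a path sum to at most $1/32+1/32$, which gives condition 2. Condition 3 reads $32\,\ell(j)\ell(j')\le\ell(j+j')$. If one factor equals $\epsilon$, this holds because the other is at most $1/64$. Otherwise the left side equals $2^{-j-j'-5}$.

The trees $\mathcal T_0$ and $\mathcal T_i$ differ only on the receivers $K_i$ of block $i$. In each tree, the edge above the inner pair of subtrees has loss $\epsilon$. When that edge does not drop the probe, the two laws agree. Hence $\mathrm{TV}(\mu_0,\mu_1)\le\epsilon$. In particular $\epsilon T\ge1-2\delta\ge7/8$.

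Relabeling the receivers of $\mathcal T_0$ gives at least $n!/2^{n-1}$ topologies. Once its coins are fixed, a protocol of cost $b$ has at most $2^b$ outputs. Thus $2^b\ge(15/16)\,n!/2^{n-1}$, and $b\ge n$ because $n\ge36$.

Now take $\Lambda$ and $M$ from Theorem 1 with $q=1/64$. Suppose that the cost satisfies
$$b\le\frac{nM}{32rk}.$$
Since $b\ge n$, this forces $M\ge1$. Each query names receivers from at most $r$ blocks. So for some $i$, the expected cost under $\mathcal T_0$ of the queries meeting $K_i$ is at most $rb/N\le M/16$.

Turn the protocol into a test. The test stops and accepts just before any query that would take the cost on $K_i$ above $M$. If that never happens, it accepts exactly when the output is the topology of $\mathcal T_i$.

On $\mathcal T_i$ the test accepts with probability at least $15/16$. On $\mathcal T_0$ it accepts with probability at most $1/16+\delta\le1/8$, by Markov's inequality. Theorem 1 gives $T\ge1/(2\epsilon^2\Lambda^2)$. Substituting $\Lambda=2(2^{14}k)^r$ in the two alternatives completes the proof. ■

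NOTE: The order $r$ cannot be allowed to reach $k$. Consider the event that $A_1\cup A_2$ is silent while a fixed receiver in $A_3$ gets the probe. It has probability $\Omega(\epsilon)$ under one arrangement of a block and $O(\epsilon^2)$ under the other. One report of order at most $k$ therefore resolves a block with $O(1/\epsilon)$ probes and $O(\log(1/\epsilon))$ bits.

### 4.3 Upper bounds for algorithms BU and PC

**Theorem 3** *Algorithm BU is a protocol of order 1 that succeeds on $\mathcal B(n,\epsilon)$ with $T=O(\epsilon^{-1}\ln(n/\delta))$ probes and $nT$ bits.*

**Proof:** Consider the three events in step 2 for all pairs of disjoint clades and all $i,j$. There are $O(n^4)$ of them. By Chernoff's bound, with probability at least $1-\delta$ all their frequencies satisfy
$$|\hat p-p|\le(p+\epsilon)/100.$$
We show that, in this case, two disjoint clades pass exactly when they are siblings. The theorem then follows by induction on the merges.

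Let $s_v$ be the probability that $v$ is silent, given that the probe reaches its parent. Then $\epsilon\le s_v\le1/16$. For a node with children $a,b$ we have $s_v\le\ell_v+s_as_b$. Condition 3 and induction give $s_v\le2\ell_v$. Let $H$ be the event that $i$ and $j$ both get the probe, so that $\Pr(H)\ge7/8$.

Suppose that $A$ and $B$ have a common parent $v$. If $v$ is the root, they pass vacuously. Otherwise $H$ is independent of the edge above $v$, so $p_{00}\ge7\ell_v/8$. Also $p_{01}\le s_A\le2\ell_A$ and $p_{10}\le2\ell_B$. Therefore
$$\epsilon/4+4\hat p_{01}\hat p_{10}\le\ell_v/4+4(2.03)^2\ell_A\ell_B\le0.77\,\ell_v<0.85\,\ell_v\le\hat p_{00}.$$

Suppose that $A$ and $B$ are not siblings. Choose $i$ in the sibling clade of $A$ but outside $B$, and $j$ in the sibling clade of $B$ but outside $A$. Given $H$, both parents are reached, and $A$ and $B$ are silent independently with probabilities $s_A$ and $s_B$. Hence
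$$p_{00}\le s_As_B,\qquad p_{01}\ge\tfrac78\cdot\tfrac{15}{16}s_A,\qquad p_{10}\ge\tfrac78\cdot\tfrac{15}{16}s_B.$$
It follows that $\hat p_{00}\le1.01s_As_B+\epsilon/100$, while $\hat p_{01}\ge0.8s_A$ and $\hat p_{10}\ge0.8s_B$. So (1) fails. ■

**Theorem 4** *Algorithm PC is a protocol of order 2 that succeeds on $\mathcal B(n,\epsilon)$ with $T=O(\epsilon^{-2}\ln(n/\delta))$ probes and $O(n\log n\log T)$ bits.*

**Proof:** In any triple, the correct pair has an $\alpha$ value smaller than the other two by at least $15\epsilon/16$. All denominators in the definition of $\alpha$ are at least $7/8$. By Hoeffding's inequality, with probability at least $1-\delta$ the estimates for all pairs are within $\epsilon/4$ of their true values. Every triple question is then answered correctly, at a cost of $6\log_2(T+1)$ bits. ■

For fixed $r\ge2$ and $\delta$, Theorem 2 thus says that every protocol is matched in both resources, up to logarithmic factors, by BU or by PC.

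### 4.4 Algorithms that use all the counts (centralized)

The centralized version of TD starts from all pair counts. The next bound holds however these counts are processed.

**Corollary 5** *Suppose that $k\le n\le2^{1/(64\epsilon)}$ and $n^{r-1}<1/(k\epsilon(Ck)^{9r})$. An algorithm for $\mathcal B(n,\epsilon)$ that sees only the counts of order at most $r$ needs at least $1/(\epsilon^2(Ck)^{2r})$ probes.*

**Proof:** If $T<\epsilon^{-2}$, each of the at most $n^r$ counts costs at most $k$ bits. Apply Theorem 2. ■

For pairs, a threshold near $n=1/\epsilon$ really occurs, because additional receivers can make the counts more informative.

**Theorem 6** *To an unknown tree in $\mathcal B(k,\epsilon)$, add $m$ receivers with known names, each joined to the source by an edge of loss $1/2$. Consider algorithms that see only the counts of order at most 2.*

*(i) If $k+m\le1/(\epsilon(Ck)^{18})$, they need at least $1/(\epsilon^2(Ck)^4)$ probes.*

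*(ii) For some $T=O(\epsilon^{-1}\ln(k/\delta))$, $T$ probes suffice whenever $m\ge CT$.*

**Proof:** (i) Let $K$ be the original receivers. If $T<\epsilon^{-2}$, the counts meeting $K$ cost at most $k^2(k+m)$ bits. This is at most the value of $M$ for $r=2$ and $q=1/64$. Apply Theorem 1 to the two arrangements of a single block.

(ii) We recover the transcripts by an argument in the style of Odlyzko [10]. Let $X$ be the $T\times(k+m)$ matrix of outcomes. The counts form $X^{\mathsf T}X$, which has the same row space as $X$. We claim that, with probability at least $1-\delta/2$, the rows are linearly independent and are the only nonzero 0/1 vectors in that space.

The added columns are independent and uniform on $\{0,1\}^T$. Let $m'=\lfloor m/2\rfloor$. A proper subspace contains at most half of $\{0,1\}^T$. So the first $m'$ added columns have rank $T$, except with probability at most $\Pr(\mathrm{Bin}(m',1/2)<T)$. When they do, they leave at most $2^T$ candidates $a\in\mathbb R^T$ for which $a^{\mathsf T}X$ could be a 0/1 vector.

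Take a candidate that is neither zero nor a standard basis vector. For a fresh column $c$ we have $\Pr(a\cdot c\in\{0,1\})\le3/4$. This is clear if $a$ has one nonzero entry. Otherwise, varying two coordinates of $c$ in the support of $a$ gives at least three distinct values of $a\cdot c$.

Some such candidate survives the remaining columns with probability at most $2^T(3/4)^{m'}$. This proves the claim when $m\ge CT$ and $T\ge\ln(4/\delta)$. List the rows by exhaustive search, and run BU on the original receivers with failure probability $\delta/2$. ■

## 5 Discussion

On $\mathcal B(n,\epsilon)$, the rate $\epsilon^{-1}\ln(n/\delta)$ from [3] is attainable. Short reports are also attainable. Additive protocols of fixed order cannot have both: a polynomial saving over $n/\epsilon$ bits raises the number of probes to about $\epsilon^{-2}$.

We have not optimized the logarithmic factors, and the lower bounds are informative only for very small $\epsilon$. They also use additivity in an essential way. We do not know whether Theorem 2 holds when a report may be an arbitrary function of $r\ge2$ transcripts.

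## A Bounds for additive decision trees

Fix $r\ge1$ and a set $K$ of any size $k\ge1$. Let $\mathcal S$ be the family of nonempty subsets of $K$ of size at most $r$, and let $J=|\mathcal S|\le k^r$. For $x\in\{0,1\}^K$ write $x^S=\prod_{i\in S}x_i$.

A *polynomial* with values in an abelian group is a function
$$F(x)=v_\emptyset+\sum_{S\in\mathcal S}x^Sv_S.$$
Thus polynomials always have degree at most $r$. By Möbius inversion, every function of at most $r$ coordinates is a polynomial.

Let $\lambda\ge2$. A distribution $\rho$ on $\{0,1\}^K$ is *$\lambda$-soft* if, for each $S\in\mathcal S$, there is a distribution $\nu$ on $\{0,1\}^{K\setminus S}$ such that
$$\rho(\xi,w)\ge\lambda^{-|S|}\nu(w)\qquad\text{for all }\xi\in\{0,1\}^S,\ w\in\{0,1\}^{K\setminus S}.$$
Mixtures of $\lambda$-soft distributions are $\lambda$-soft. In both appendices,
$$\Lambda=2(2\lambda k)^r\ge8J.\tag{2}$$

An *additive decision tree* has inputs $X_1,\dots,X_T\in\{0,1\}^K$. Each internal node branches on the value of a sum $\sum_tf_t(X_t)$, where the $f_t$ are polynomials with values in a finite abelian group $G$. The polynomials and the group may depend on the node. The cost is the largest sum of $\log_2|G|$ along a path.

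**Theorem 7** *Let $\mu,\mu'$ be $\lambda$-soft, with $\mathbb E_\mu x^S=\mathbb E_{\mu'}x^S$ for all $S\in\mathcal S$. Run an additive decision tree of cost at most $M$ on $T$ independent samples from $\mu$, or from $\mu'$. Let $P,P'$ be the two laws of the leaf reached. Then, for every $T$,*
$$\mathrm{TV}(P,P')\le4\Lambda^7M\cdot\mathrm{TV}(\mu,\mu').$$

The idea is to divide the samples into $J$ groups and hide each monomial of one distinguished sample in the sum over a different group. Revealing these $J$ sums gives little information about that sample. It also makes the likelihood a product over monomials. The first-order terms of this product cancel because the moments agree.

**Proof:** Let $\Delta=\mu'-\mu$ and $\rho=\mu+s\Delta$, where $0\le s\le1$. Let $P_{t,x}$ be the law of the leaf when $X_t=x$ and the other samples are independent with law $\rho$. The law of the leaf under $\rho^{\otimes T}$ has derivative $\sum_t\sum_x\Delta(x)P_{t,x}$ with respect to $s$. So it suffices to prove, for every $s$, that
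$$\sum_t\Big\|\sum_x\Delta(x)P_{t,x}\Big\|_1\le4\Lambda^7M\|\Delta\|_1.\tag{3}$$
From now on the samples have law $\rho$, which is $\lambda$-soft.

*Step 1: an information bound.* Subtracting known constants from the reports, we may assume that all query polynomials vanish at $0$.

For a leaf $y$, let $G^y$ be the product of the groups on its path, and let $\bar y\in G^y$ be the list of answers on that path. Let $F_t^y:\{0,1\}^K\to G^y$ be the list of polynomials applied to sample $t$ on that path. The leaf $Y$ that is reached equals $y$ exactly when
$$\sum_tF_t^y(X_t)=\bar y.$$
We have $|G^y|\le2^M$ and $\sum_y|G^y|^{-1}\le1$, so there are at most $2^M$ leaves.

Color each index $t$ with an element of $\mathcal S$. Let $Z_S$ be the sum of $F_t^Y(X_t)$ over the indices of color $S$. Then $(Y,Z)$ lies in
$$\Omega=\Big\{(y,z):z\in(G^y)^{\mathcal S},\ \sum_Sz_S=\bar y\Big\},$$
which has at most $2^{JM}$ elements. Since the samples are independent, every coloring satisfies
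$$\sum_tI(X_t;Y,Z)\le\ln|\Omega|\le JM.$$

Fix $t$ and the colors of all other indices. Let $I_t$ be the sum of $I(X_t;Y,Z)$ over the $J$ possible colors of $t$. If the other colors are chosen independently and uniformly, then
$$\sum_t\mathbb E\,I_t\le J^2M\le\Lambda^2M/64.\tag{4}$$
We will show that, for every $t$ and every choice of the other colors,
$$\Big\|\sum_x\Delta(x)P_{t,x}\Big\|_1\le256\,\Lambda^5I_t\|\Delta\|_1.\tag{5}$$
Averaging (5) over the colors, summing over $t$, and using (4) gives (3).

*Step 2: moving contributions between colors.* Let $\Gamma=\prod_yG^y$, and write
$$F(x)=(F_t^y(x))_y=\sum_{S\in\mathcal S}x^Sv_S,\qquad v_S\in\Gamma.$$
For a fixed leaf $y$, let $Q_S^y$ be the unconditional law of the sum of $F_{t'}^y(X_{t'})$ over the indices $t'\ne t$ of color $S$. For $a=(a_S)_S\in\Gamma^{\mathcal S}$, define a function on $\Omega$ by
$$\pi_a(y,z)=\prod_{S\in\mathcal S}Q_S^y(z_S-a_S^y).$$
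For fixed $y$, the sums belonging to different colors are independent. Consequently,
$$\sum_Sa_S=F(x)\quad\Longrightarrow\quad\sum_{z:(y,z)\in\Omega}\pi_a(y,z)=P_{t,x}(y)\ \text{ for all }y.\tag{6}$$
In particular, such a $\pi_a$ is a probability distribution.

Let $\psi_{x,S}=\sqrt{\pi_a}$, where $a$ has $F(x)$ in coordinate $S$ and zero elsewhere. Its square is the law of $(Y,Z)$ given $X_t=x$, when $t$ has color $S$. Using the Euclidean norm on $\mathbb R^\Omega$, put
$$\varphi_S=\sqrt{\mathbb E_{x\sim\rho}\,\psi_{x,S}^2},\qquad d(x)=\max_S\|\psi_{x,S}-\varphi_S\|.$$
The inequality $\|\sqrt{P_1}-\sqrt{P_2}\|^2\le\mathrm{KL}(P_1\|P_2)$ gives $\mathbb E_\rho d^2\le I_t$.

Fix a color $o$. For $v\in\Gamma$, define an operator $U_S(v)$ on $\mathbb R^\Omega$ by $(U_S(v)\psi)(y,z)=\psi(y,z')$. Here $z'$ is obtained from $z$ by subtracting $v^y$ in coordinate $S$ and adding it in coordinate $o$.

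The map $z\mapsto z'$ preserves the sum of the coordinates, so it permutes $\Omega$ and $U_S(v)$ is an isometry. This is what allows the queries to be adaptive. Also $U_S(v+v')=U_S(v)U_S(v')$. Therefore
$$|v|:=\max_S\|U_S(v)\varphi_o-\varphi_o\|$$
is a length on $\Gamma$, in the sense of Lemma 8.

Since $U_S(F(x))\psi_{x,o}=\psi_{x,S}$, we have $\|U_S(F(x))\varphi_o-\varphi_S\|\le2d(x)$. It follows that
$$|F(x)-F(x')|\le2d(x)+2d(x').$$
Lemma 8 now gives
$$\sum_S|v_S|\le2\Lambda\sqrt{I_t}.\tag{7}$$

*Step 3: the product formula.* Give each monomial its own color. That is, let $p_x=\pi_a$ with $a_S=x^Sv_S$ for every $S$:
$$p_x(y,z)=\prod_{S\in\mathcal S}Q_S^y(z_S-x^Sv_S^y).$$
By (6), $p_x$ is a distribution on $\Omega$ with marginal $P_{t,x}$.

The vector $\sqrt{p_x}$ is obtained by applying all the operators $U_S(x^Sv_S)$ to $\psi_{x,o}$. Hence
$$\|\sqrt{p_x}-\varphi_o\|\le d(x)+\sum_S|v_S|,$$
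and (7) gives
$$\mathbb E_{x\sim\rho}\|\sqrt{p_x}-\varphi_o\|^2\le9\Lambda^2I_t.\tag{8}$$

*Step 4: cancellation.* For each $\omega\in\Omega$, apply Lemma 10 to the function $x\mapsto p_x(\omega)$ with $c=\varphi_o(\omega)$. This gives real polynomials $L_\omega$ with $L_\omega(x)\le p_x(\omega)$ for all $x$. Set
$$D(x)=\sum_\omega\big(p_x(\omega)-L_\omega(x)\big)=1-\sum_\omega L_\omega(x).$$
By Lemma 10 and (8), $\mathbb E_\rho D\le225\Lambda^4I_t$. The second expression shows that the nonnegative function $D$ is a polynomial. So (9) below gives
$$\max_xD(x)\le(\Lambda+1)\,\mathbb E_\rho D\le256\,\Lambda^5I_t.$$

Since the moments agree, $\sum_x\Delta(x)L_\omega(x)=0$ for every $\omega$. Therefore
$$\Big\|\sum_x\Delta(x)P_{t,x}\Big\|_1\le\sum_\omega\Big|\sum_x\Delta(x)\big(p_x(\omega)-L_\omega(x)\big)\Big|\le\|\Delta\|_1\max_xD(x).$$
This proves (5). ■

## B Some auxiliary lemmas

A *length* on an abelian group is a nonnegative function with $|0|=0$, $|-v|=|v|$ and $|v+v'|\le|v|+|v'|$.

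**Lemma 8** *Let $\rho$ be $\lambda$-soft, and let $F$ be a polynomial with coefficients $v_S$ in a group with a length. Suppose that $d\ge0$ and $|F(x)-F(x')|\le d(x)+d(x')$ for all $x,x'$. Then*
$$\sum_{S\in\mathcal S}|v_S|\le\Lambda\,\mathbb E_\rho d.$$
*In particular, every real polynomial $f$ satisfies*
$$\max f-\min f\le\Lambda\,\mathbb E_\rho|f|.\tag{9}$$

**Proof:** Put $\eta=\lambda^r\mathbb E_\rho d$. For $S\in\mathcal S$ and $w\in\{0,1\}^{K\setminus S}$,
$$\sum_{\xi\in\{0,1\}^S}(-1)^{|S|-\sum_i\xi_i}F(\xi,w)=v_S+\sum_{V\in\mathcal S,\ V\supsetneq S}w^{V\setminus S}v_V.$$
Pairing positive and negative terms shows that the left side has length at most $\sum_\xi d(\xi,w)$. Average over $w\sim\nu$ and use softness to get
$$|v_S|\le\eta+\sum_{V\supsetneq S}|v_V|.$$

Let $m_j$ be the largest length of a coefficient with $|S|=j$, or zero if there is none. Then
$$m_j\le\eta+\sum_{i=1}^{r-j}\frac{k^i}{i!}\,m_{j+i}.$$
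Since $\sum_{i\ge1}2^{-i}/i!<2/3$, downward induction gives $m_j\le3\eta(2k)^{r-j}$. Hence
$$\sum_S|v_S|\le\sum_{j=1}^r\frac{k^j}{j!}\,m_j\le2\eta(2k)^r=\Lambda\,\mathbb E_\rho d.$$
For (9), take $d=|f|$ and note that $\max f-\min f\le\sum_{S\in\mathcal S}|v_S|$. ■

The next lemma uses the standard low-degree projection of a likelihood ratio; see [8].

**Lemma 9** *Let $\mu_0$ be $\lambda$-soft, let $\mathrm{TV}(\mu_0,\mu_1)\le\epsilon$, and suppose that $\epsilon\Lambda^2\le1/2$. There is a distribution $\mu'\ge\mu_0/2$ with the same moments of order at most $r$ as $\mu_1$, such that $\mathrm{KL}(\mu'\|\mu_0)\le\epsilon^2\Lambda^2$ and $\mathrm{TV}(\mu',\mu_1)\le\epsilon\Lambda$.*

**Proof:** By (9), $\mathbb E_{\mu_0}[fg]$ is an inner product on the real polynomials. Write $\|\cdot\|$ for its norm. There is a polynomial $g$ such that
$$\mathbb E_{\mu_0}[fg]=\mathbb E_{\mu_1}f-\mathbb E_{\mu_0}f\qquad\text{for every polynomial }f.$$
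Taking $f=1$ gives $\mathbb E_{\mu_0}g=0$. Taking $f=g$ gives
$$\|g\|^2\le\epsilon(\max g-\min g)\le\epsilon\Lambda\|g\|.$$
Thus $\|g\|\le\epsilon\Lambda$, and $\max|g|\le\max g-\min g\le\epsilon\Lambda^2\le1/2$.

So $\mu'=(1+g)\mu_0$ is a distribution with the required moments, and $\mu'\ge\mu_0/2$. Finally, $\mathrm{KL}(\mu'\|\mu_0)\le\|g\|^2$ and $\mathrm{TV}(\mu',\mu_1)\le\|g\|/2+\epsilon\le\epsilon\Lambda$. ■

**Lemma 10** *Let $\rho$ be $\lambda$-soft, and let $p(x)=\prod_{S\in\mathcal S}\theta_S(x^S)$ with $\theta_S:\{0,1\}\to[0,\infty)$. For $c\ge0$, put $\eta^2=\mathbb E_\rho(\sqrt p-c)^2$. There is a real polynomial $L$ with $L\le p$ everywhere and*
$$\mathbb E_\rho(p-L)\le25\Lambda^2\eta^2.$$

**Proof:** If $c\le4\Lambda\eta$, take $L=0$, since $\mathbb E_\rho p\le(c+\eta)^2\le25\Lambda^2\eta^2$. Otherwise rescale so that $c=1$ and $\eta<1/(4\Lambda)$.

Suppose first that all the values $\theta_S(0),\theta_S(1)$ are positive. Then $u=\ln p$ is a polynomial, with coefficients $u_S$. Put $d=\min(1,|u|)$. The elementary inequality $\min(1,|u|)\le3|e^{u/2}-1|$ gives $\mathbb E_\rho d^2\le9\eta^2$.

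Apply Lemma 8 with the length $\min(1,|\cdot|)$ on $\mathbb R$. We obtain
$$\sum_{S\in\mathcal S}\min(1,|u_S|)\le3\Lambda\eta<1,$$
so in fact $\sum_{S\in\mathcal S}|u_S|\le3\Lambda\eta$. Some $x$ has $|u(x)|\le3\eta$. Hence $\max|u|\le3(\Lambda+1)\eta<1$.

Take $L=1+u$. Since $|u|<1$, we have $0\le p-L\le u^2=d^2$, and so $\mathbb E_\rho(p-L)\le9\eta^2$.

It remains to rule out a zero value of some $\theta_S$ when $\eta<1/(4\Lambda)$. Add $\gamma>0$ to every value. For small $\gamma$ the strict inequality on $\eta$ persists, so the preceding argument shows that the modified product is at least $1/e$ everywhere. Letting $\gamma\to0$ gives $p\ge1/e$. Every value $\theta_S(0)$ or $\theta_S(1)$ is a factor of $p$ at the all-zero or all-one vector, so none of them is zero. ■
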